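\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Contraction-based control of unknown nonlinear systems: a dimension-free number of trials under a constant metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
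This paper determines how many closed-loop trials are needed to control a nonlinear system with unknown drift and unknown equilibrium. The input matrix is constant and known. The drift has a bounded, Lipschitz Jacobian and can be sampled at chosen points. Some feedback, for instance a neural network, is assumed to make the system contractive in an unknown constant metric, with known bounds on the rate and the condition number. The answer is governed by the least trace cost $h^*$ of a Riccati inequality at rate $\gamma$, which generalizes the sum of the unstable eigenvalues of a linear system. We show that a least-cost linear gain must be redesigned at most $16h^*/\gamma$ times before no counterexample to global contractivity remains, whatever the state dimension. After $N$ trials from random initial conditions, the learned gain drives a new random initial condition exponentially to an exact equilibrium, except with probability at most $16h^*/(\gamma N)$. For fixed constants, the number of drift samples is linear in the dimension. Among methods that use linear gains, the failure probability is worst-case optimal up to a constant factor. Without a constant metric, the amount of data required can be exponential in the number of inputs.
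\end{abstract}

\section{Introduction}
Neural networks (NNs) suggest a simple way to control an unknown system: fit a model to data, design a controller for the model, and treat the fitting error as a disturbance. Contraction analysis \cite{LS} suits this approach because it does not refer to the equilibrium, which is unknown when the drift is. Yin, De Persis, Jayawardhana and S\'anchez Escalonilla Plaza \cite{Yin} carry it out. They make the learned model contractive in a constant metric through linear matrix inequalities (LMIs). The true state then approaches a ball around the equilibrium, with radius proportional to the uniform approximation error. In the worst case, however, a small uniform error requires a number of samples exponential in the state dimension $n$. Two questions follow. 1. What must the data capture for a controller designed on them to work on the true system? 2. How much data does this take?

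Several lines of work bear on these questions. In \cite{HDT}, contractivity is enforced directly from data, using a known dictionary of nonlinearities. In \cite{Boffi}, stability certificates are learned from trajectories, with guarantees that depend on the complexity of the class of certificates. The recent paper \cite{KM} separates Lyapunov-based control from uniform identification of the drift. Randomized and counterexample-guided methods \cite{PT,Kanev,CC,RS} solve infinite families of convex inequalities from finitely many members. They seek a metric that remains valid on new data, and their bounds grow with its size. For example, the scenario bound of \cite{CC} gives an expected violation probability of order $n^2/N$ for a quadratic certificate and $N$ scenarios. For linear systems, in contrast, the data needed for stabilization can be tied to the unstable modes rather than to the whole state \cite{HWQ,WP}.

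In this paper, we establish a sharp nonlinear counterpart of that principle. We assume that the true drift is smooth, that it can be sampled at chosen points, and that it can be made contractive in some constant metric. To each set of Jacobians we assign a \emph{contraction cost}, the value of a convex program. The gain designed on part of the Jacobians loses, on the true system, no more contraction rate than the cost that the data have missed (Theorem \ref{th:transfer}). This answers the first question without reference to an approximation error, and it holds even when the metric computed from the data is wrong.

It follows that every failure of the gain reveals a fixed amount of cost. If $h^*$ is the cost of the true system at rate $\gamma$, at most $16h^*/\gamma$ failures can occur (Theorem \ref{th:cex}). After $N$ random trials, the state converges exactly, and not only to a ball, with probability at least $1-16h^*/(\gamma N)$ (Theorem \ref{th:trials}). For linear gains this order cannot be improved (Theorem \ref{th:lower}), which answers the second question. We also obtain a Helly-type theorem for robust stabilization in which the dimension does not appear. Finally, \cite{Yin} proposes to go beyond quadratic Lyapunov functions. We show that dropping the constant metric altogether can raise the data requirement exponentially (Theorem \ref{th:metric}).

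Section \ref{sec:pre} introduces the contraction cost and the data model. Section \ref{sec:main} contains the design and the lower bounds. Two examples are given in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

\section{Preliminaries and problem formulation}\label{sec:pre}
\emph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_P^2=v^\top Pv$. Inequalities between symmetric matrices refer to the semidefinite order. The Jacobian of $f$ is $Df$.

Consider the system
\begin{equation}\label{sys}
\dot x=f(x)+gu,\qquad x\in\R^n,\quad u\in\R^l,
\end{equation}
where $f$ is unknown and $g\neq0$ is a known constant matrix. We design controllers $u=Hx+b$, with gain $H$ and constant bias $b$.

\begin{definition}[Contractivity]
A system is \emph{contractive with constants $(c,\alpha)$} if any two of its solutions satisfy
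\[
\|x_1(t)-x_2(t)\|\le ce^{-\alpha t}\|x_1(0)-x_2(0)\|,\quad\forall t\ge0.
\]
\end{definition}

Fix $\kappa\ge1$, and let $\cP$ be the set of matrices $P>0$ with $\lambda_{\max}(P)\le\kappa\lambda_{\min}(P)$.

\begin{definition}[Contraction cost]
For a set $\cA$ of $n\times n$ matrices and $\beta>0$, let $\cP_\beta(\cA)$ consist of all $P\in\cP$ such that
\begin{equation}\label{ric}
A^\top P+PA+2\beta P\le Pgg^\top P,\quad\forall A\in\cA.
\end{equation}
The \emph{contraction cost} of $\cA$ is
\[
h_\beta(\cA)=\inf\{\tfrac12\tr(g^\top Pg):P\in\cP_\beta(\cA)\}.
\]
If $0<h_\beta(\cA)<\infty$, the \emph{least-cost gain} is $H_\beta(\cA)=-g^\top P$, where $P$ is a minimizer. If $h_\beta(\cA)=0$, it is $H_\beta(\cA)=0$.
\end{definition}

In the first case a minimizer exists. Indeed, $\tr(g^\top Pg)/\|g\|_F^2$ lies between the extreme eigenvalues of $P$, so a minimizing sequence stays in a compact subset of $\cP$. The same observation gives
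\begin{equation}\label{gain}
\|gH_\beta(\cA)\|\le2\kappa h_\beta(\cA)\|g\|^2/\|g\|_F^2.
\end{equation}
In the variable $S=P^{-1}$, the constraints take the familiar convex form \cite{MS}
\begin{equation}\label{lmi}
AS+SA^\top+2\beta S\le gg^\top,\qquad sI\le S\le\kappa sI,
\end{equation}
for some $s>0$. For finite $\cA$, the cost is therefore the value of a semidefinite program, which we assume is solved exactly.

Let $\cJ$ be the closed convex hull of $\{Df(x):x\in\R^n\}$.

\begin{assumption}\label{as}
The drift is continuously differentiable, $\|Df\|\le L$, $Df$ is $L_2$-Lipschitz, and $h^*:=h_\gamma(\cJ)<\infty$. The constants $\kappa$, $L_2>0$ and $L\ge\gamma>0$ are known. The value $h^*$ need not be known.
\end{assumption}

The next proposition shows that $h^*$ is finite whenever a smooth feedback of bounded slope, such as an NN controller of the form used in \cite{Yin}, makes \eqref{sys} contractive in a constant metric.

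\begin{proposition}\label{pr:nn}
Let $f$ and $k$ be continuously differentiable, with $\|Dk\|\le\rho$. Suppose that some $P\in\cP$ satisfies
\[
(Df+gDk)^\top P+P(Df+gDk)\le-4\gamma P
\]
on $\R^n$. Then $h_\gamma(\cJ)\le\kappa\rho^2\|g\|_F^2/(4\gamma)$.
\end{proposition}
\begin{proof}
Put $a=\rho^2/(2\gamma\lambda_{\min}(P))$, where we may assume $\rho>0$. For every $v$,
\begin{align*}
2v^\top PDf\,v+2\gamma\|v\|_P^2
&\le2\rho\|g^\top Pv\|\|v\|-2\gamma\|v\|_P^2\\
&\le a\|g^\top Pv\|^2.
\end{align*}
Thus $aP$ satisfies \eqref{ric} with $\beta=\gamma$ for every Jacobian, and hence on $\cJ$. Finally, $\tr(g^\top Pg)\le\lambda_{\max}(P)\|g\|_F^2$.
\end{proof}

We use two kinds of data. A \emph{sample} is the value $f(x)$ at a point chosen by the designer, that is, a pair $(x,\dot x)$ with $u=0$. In a \emph{trial}, the designer first chooses $H$. An initial condition $(x_0,u_0)$ is then supplied, and the feedback $u=u_0+H(x-x_0)$ is applied from $x(0)=x_0$. The trial \emph{succeeds} if its solution satisfies
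\begin{equation}\label{succ}
\|\dot x(t)\|\le2\kappa e^{-\gamma t/2}\|\dot x(0)\|,\quad\forall t\ge0,
\end{equation}
and it \emph{fails} otherwise. The designer records $x$ and $\dot x$, and must stop the experiment no later than the time at which \eqref{succ} ceases to hold. By integration, \eqref{succ} implies convergence to an equilibrium $x^*$ of the closed loop, with
\[
\|x(t)-x^*\|\le\frac{4\kappa}{\gamma}e^{-\gamma t/2}\|\dot x(0)\|.
\]
Our problem is to find a gain that rarely fails, using few trials and samples.

Throughout, we set
\[
\theta=\gamma/16,\qquad\eta=\theta/\sqrt\kappa.
\]

\begin{fact}\label{fact}
(i) If $P\in\cP$, then $\|Ev\|_P\le\sqrt\kappa\|E\|\|v\|_P$ for all $E$ and $v$. Hence $E^\top P+PE\le2\sqrt\kappa\|E\|P$.

(ii) Under Assumption \ref{as}, $n+1$ samples determine a matrix $\hat A(x)$ with $\|\hat A(x)-Df(x)\|\le\eta$.
\end{fact}
\begin{proof}
Part (i) follows from the definition of $\cP$. For (ii), take forward differences along the coordinate axes, with step $\eta/(\sqrt nL_2)$. Each column has error at most $\eta/(2\sqrt n)$.
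\end{proof}

The bound in (ii) remains valid if each sample has an error of norm at most $\eta^2/(4nL_2)$.

\section{Main result}\label{sec:main}
We first relate a design based on partial data to the true system. We then derive the learning procedure and prove that it is optimal.

\subsection{From partial data to the true system}

\begin{theorem}\label{th:transfer}
Let $\cA\subseteq\cA'$ and $P'\in\cP_\beta(\cA')$. Put
\[
H=H_\beta(\cA),\qquad\Delta=\tfrac12\tr(g^\top P'g)-h_\beta(\cA).
\]
Then, for every $A\in\cA'$,
\begin{equation}\label{transfer}
(A+gH)^\top P'+P'(A+gH)\le-2(\beta-\Delta)P'.
\end{equation}
\end{theorem}
\begin{proof}
Let $S'=P'^{-1}$ and $G=g^\top P'+H$. We claim that
\begin{equation}\label{pyth}
\tr(GS'G^\top)\le2\Delta.
\end{equation}
If $h_\beta(\cA)=0$, then $H=0$ and equality holds. Otherwise, let $P$ be the minimizer that defines $H$, and let $S=P^{-1}$. Both $S$ and $S'$ satisfy \eqref{lmi} on $\cA$, and so does the segment between them. The derivative of $\tr(g^\top S^{-1}g)$ at $S$ in the direction $S'-S$ is therefore nonnegative:
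\begin{equation}\label{opt}
\tr\big(g^\top P(S'-S)Pg\big)\le0.
\end{equation}
Expanding the product gives
\[
(P'-P)S'(P'-P)=(P'-P)+P(S'-S)P.
\]
Multiply by $g^\top$ on the left and $g$ on the right, and take traces. Since $G=g^\top(P'-P)$, inequality \eqref{opt} yields \eqref{pyth}.

The matrix $S'^{1/2}G^\top GS'^{1/2}$ is positive semidefinite with trace at most $2\Delta$. Hence $G^\top G\le2\Delta P'$. For $A\in\cA'$, inequality \eqref{ric} now bounds the left side of \eqref{transfer} by
\begin{align*}
&-2\beta P'+P'gg^\top P'+P'gH+H^\top g^\top P'\\
&\qquad=-2\beta P'+G^\top G-H^\top H\le-2(\beta-\Delta)P'.\qedhere
\end{align*}
\end{proof}

Inequality \eqref{pyth} is an instance of the Pythagorean inequality for Bregman projections \cite{Bregman}. With $\Delta=0$, it shows that the least-cost gain is unique. What matters here is that the Bregman divergence of this particular cost bounds the loss in contraction rate.

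\begin{corollary}\label{co:global}
Let Assumption \ref{as} hold, and let $\cA\subseteq\cJ$. If $\alpha:=\gamma-(h^*-h_\gamma(\cA))>0$, then $u=H_\gamma(\cA)x+b$ makes \eqref{sys} contractive with constants $(\sqrt\kappa,\alpha)$, for every $b$.
\end{corollary}
\begin{proof}
Let $H=H_\gamma(\cA)$. The difference $v=x_1-x_2$ of two solutions satisfies
\begin{equation}\label{ltv}
\dot v=(A(t)+gH)v,
\end{equation}
where $A(t)=\int_0^1Df(x_2+sv)\,ds\in\cJ$. For $P'\in\cP_\gamma(\cJ)$, Theorem \ref{th:transfer} gives $\|v(t)\|\le\sqrt\kappa e^{-(\gamma-\Delta)t}\|v(0)\|$. Let the cost of $P'$ tend to $h^*$.
\end{proof}

\begin{remark}
The closed loop is certified by the unknown metric $P'$. The metric computed from $\cA$ need not be valid for the true system, nor close to a valid one. This is why the dimension drops out of the bounds below. The rate $\alpha$ is attained when $n=g=1$, $\cA=\{-\gamma\}$ and $\cJ=[-\gamma,a]$ with $a<0$: then $H=0$, $h^*=a+\gamma$ and $\alpha=-a$.
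\end{remark}

\subsection{Controller design from counterexamples}
A \emph{counterexample} to a gain $H$ is a nonzero solution of \eqref{ltv} on an interval $[0,t_1]$ such that
\begin{equation}\label{env}
\|v(t)\|\le2\sqrt\kappa e^{-\gamma t/2}\|v(0)\|
\end{equation}
on $[0,t_1]$, with equality at $t_1$. For system \eqref{sys}, we admit two types. The first is the difference of two recorded solutions with the same bias, with $A(t)$ as above. The second is the velocity $v=\dot x$ of one recorded solution, with $A(t)=Df(x(t))$.

We reduce a counterexample to finitely many matrices. Set
\begin{equation}\label{par}
\begin{aligned}
\Lambda&=L+\|gH\|,&T&=\theta^{-1}\ln(2\sqrt\kappa),\\
J&=\lceil\kappa\Lambda^2T/\theta\rceil,&\nu&=\lceil4L^2/\eta^2\rceil.
\end{aligned}
\end{equation}
Let $t_0=\max\{0,t_1-T\}$, $\tau=(t_1-t_0)/J$ and $v_j=v(t_0+j\tau)$.

For each $j=0,\dots,J-1$, draw $\nu$ independent uniform times in $[t_0+j\tau,t_0+(j+1)\tau]$. At each of these times, take a uniform point of the segment $[x_2,x_1]$ for the first type, and the point $x$ for the second. Let $\hat A_j$ be the average of $\hat A(\cdot)$ over these $\nu$ points. Repeat the draw until
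\begin{equation}\label{check}
\|v_{j+1}-(I+\tau(\hat A_j+gH))v_j\|\le3\eta\tau\|v_j\|.
\end{equation}
We call $\{\hat A_0,\dots,\hat A_{J-1}\}$ the \emph{witness} of the counterexample. The averaging step is Maurey's sampling argument \cite{Pisier}.

\begin{lemma}\label{le:wit}
Each draw satisfies \eqref{check} with probability at least $3/4$. Moreover, no $P\in\cP$ satisfies
\begin{equation}\label{no}
(\hat A_j+gH)^\top P+P(\hat A_j+gH)\le-28\theta P,\quad\forall j.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{par}, $\kappa\Lambda^2\tau\le\theta$. Since $\Lambda\ge16\theta$, this gives $\Lambda\tau\le1$, $\Lambda^2\tau\le\eta$ and $\theta\tau\le1/256$.

Let $\bar A_j$ be the mean of $A(t)$ over the $j$th interval. By Gr\"onwall's inequality,
\begin{align*}
&\|v_{j+1}-(I+\tau(\bar A_j+gH))v_j\|\\
&\qquad\le(e^{\Lambda\tau}-1-\Lambda\tau)\|v_j\|\le\Lambda^2\tau^2\|v_j\|\le\eta\tau\|v_j\|.
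\end{align*}
The exact Jacobians at the sampled points are independent, have mean $\bar A_j$, and have norm at most $L$. Their average $B_j$ thus satisfies
\[
\mathbb E\|(B_j-\bar A_j)v_j\|^2\le L^2\|v_j\|^2/\nu\le\eta^2\|v_j\|^2/4.
\]
Markov's inequality and $\|\hat A_j-B_j\|\le\eta$ give the first claim.

Suppose that \eqref{no} holds. Since $\|\hat A_j+gH\|\le2\Lambda$, Fact \ref{fact} gives
\begin{align*}
\|(I+\tau(\hat A_j+gH))v_j\|_P^2
&\le(1-28\theta\tau+4\kappa\Lambda^2\tau^2)\|v_j\|_P^2\\
&\le(1-12\theta\tau)^2\|v_j\|_P^2.
\end{align*}
The error in \eqref{check} has $P$-norm at most $3\theta\tau\|v_j\|_P$. Hence $\|v_{j+1}\|_P\le(1-9\theta\tau)\|v_j\|_P$, and
\[
\|v(t_1)\|\le\sqrt\kappa e^{-9\theta(t_1-t_0)}\|v(t_0)\|.
\]
If $t_0=0$, the right side is at most $\sqrt\kappa e^{-8\theta t_1}\|v(0)\|$. If $t_0>0$, the same bound follows from \eqref{env} at $t_0$ and $\sqrt\kappa e^{-\theta T}=1/2$. Since $8\theta=\gamma/2$, this contradicts equality in \eqref{env} at $t_1$.
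\end{proof}

From now on, we abbreviate
\[
h(\cA)=h_{15\theta}(\cA),\qquad H(\cA)=H_{15\theta}(\cA).
\]
Let $\Lambda_*=L+2\kappa h^*\|g\|^2/\|g\|_F^2$, and let $C_*=\frac43\nu J$, with $J$ evaluated at $\Lambda_*$. Thus
\[
C_*=O\big(\kappa^2L^2\Lambda_*^2\gamma^{-4}\ln(2\kappa)\big),
\]
with an absolute implied constant.

\begin{theorem}\label{th:cex}
Let Assumption \ref{as} hold. Start with $\cA=\emptyset$. Whenever a counterexample to $H(\cA)$ is supplied, add its witness to $\cA$. However the counterexamples are chosen, this happens at most $16h^*/\gamma$ times, and each takes at most $(n+1)C_*$ samples in expectation.

If counterexamples are supplied for as long as one exists, the final gain makes \eqref{sys} contractive on $\R^n$ with constants $(2\sqrt\kappa,\gamma/2)$, for every bias.
\end{theorem}
\begin{proof}
Every matrix in $\cA$ is within $\eta$ of $\cJ$. By Fact \ref{fact}, $\cP_\gamma(\cJ)\subseteq\cP_{15\theta}(\cA)$. Therefore
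\begin{equation}\label{budget}
0\le h(\cA)\le h^*
\end{equation}
at all times.

Let $\cB$ be the witness of a counterexample to $H(\cA)$. Suppose that $h(\cA\cup\cB)<h(\cA)+\theta$. Then some $P'\in\cP_{15\theta}(\cA\cup\cB)$ has $\Delta<\theta$. By Theorem \ref{th:transfer}, it satisfies \eqref{no}, contrary to Lemma \ref{le:wit}. Each counterexample thus raises $h(\cA)$ by at least $\theta$, and \eqref{budget} bounds their number.

By \eqref{gain} and \eqref{budget}, $\Lambda\le\Lambda_*$. Each interval needs at most $4/3$ draws in expectation, which gives the sample count.

Finally, if the closed loop is not contractive with the stated constants, the difference of some two solutions violates \eqref{env}. Stopping it at the first time of equality gives another counterexample.
\end{proof}

The proof uses feasibility only for the matrices that it encounters. This yields a local-to-global principle, in the spirit of the dimension-free Helly theorem of \cite{ABMT}. The whole family is not assumed to have a common metric.

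\begin{corollary}\label{co:helly}
Let $\mathcal F$ be a family of $n\times n$ matrices of norm at most $L$, where $L\ge\gamma$. Let $\bar h\ge0$, and evaluate $J$ at $\Lambda=L+2\kappa\bar h\|g\|^2/\|g\|_F^2$. Suppose that $h_\gamma(\cB)\le\bar h$ for every $\cB\subseteq\mathcal F$ with at most $(\lfloor16\bar h/\gamma\rfloor+1)\nu J$ elements. Then there is a gain $H$ such that \eqref{env} holds for all $t\ge0$, along every solution of \eqref{ltv} with measurable $A(t)\in\mathcal F$.
\end{corollary}
\begin{proof}
Run the same procedure, forming $\hat A_j$ from the values of $A(t)$ at the sampled times. The proof of Lemma \ref{le:wit} is unchanged. After $k\le\lfloor\bar h/\theta\rfloor+1$ counterexamples, $\cA$ lies in the convex hull of at most $k\nu J$ elements of $\mathcal F$. Hence $k\theta\le h(\cA)\le\bar h$, and \eqref{gain} keeps $\Lambda$ within the stated bound. The procedure therefore stops before $k$ exceeds $\bar h/\theta$.
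\end{proof}

\subsection{Controller design from trials}
Theorem \ref{th:cex} does not say how to find counterexamples. Algorithm \ref{alg} takes them from the trials themselves. Each experiment ends in finite time, either with a redesign or with a guarantee that its solution satisfies \eqref{succ} for all future times.

\begin{algorithm}[t]
\caption{Least-Cost Controller Design}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $g,\gamma,\kappa,L,L_2$ and the number of trials $N$
\STATE Set $\cA=\emptyset$.
\FOR{$i=1,\dots,N$}
\STATE Run a trial with $H_i=H(\cA)$. Stop at the first time $t_1$ at which $\|\dot x(t_1)\|\le\eta^2/L_2$, or $v=\dot x$ attains equality in \eqref{env}.
\STATE In the first case, set $\cB=\{\hat A(x(t_1))\}$. Otherwise, let $\cB$ be the witness of $v$.
\STATE If $h(\cA\cup\cB)\ge h(\cA)+\theta$, replace $\cA$ by $\cA\cup\cB$.
\ENDFOR
\STATE \textbf{Output:} one of $H_1,\dots,H_N$, chosen uniformly.
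\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:trials}
Under Assumption \ref{as}, Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item For any sequence of initial conditions, at most $16h^*/\gamma$ trials fail.
\item The expected number of samples is at most $(n+1)(N+16C_*h^*/\gamma)$.
\item If the initial conditions are drawn independently from any distribution $\mu$, then the returned gain fails on a new draw from $\mu$ with probability at most
\begin{equation}\label{risk}
\frac{16h^*}{\gamma N}.
\end{equation}
\end{enumerate}
The probability is over all the draws and the random choices of the algorithm.
\end{theorem}
\begin{proof}
The time $t_1$ is finite because the right side of \eqref{env} tends to zero. The bound \eqref{budget} still holds, so $\cA$ is updated at most $h^*/\theta$ times. By the proof of Theorem \ref{th:cex}, every witness causes an update. This proves 2).

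For 1), it suffices to show that a trial without an update succeeds. Such a trial ends with $\|\dot x(t_1)\|\le\eta^2/L_2$. Put $\hat A=\hat A(x(t_1))$. Since the cost rises by less than $\theta$, Theorem \ref{th:transfer} gives $P'\in\cP$ with
\[
(\hat A+gH_i)^\top P'+P'(\hat A+gH_i)\le-28\theta P'.
\]
On the ball of radius $\eta/L_2$ around $x(t_1)$, we have $\|Df-\hat A\|\le2\eta$. By Fact \ref{fact}, while the solution stays in this ball,
\[
\|\dot x(t)\|\le\sqrt\kappa e^{-12\theta(t-t_1)}\|\dot x(t_1)\|.
\]
The distance travelled after $t_1$ is then at most $\sqrt\kappa\eta^2/(12\theta L_2)=\eta/(12L_2)$, so the solution never leaves the ball. Combining this estimate with \eqref{env} on $[0,t_1]$ gives \eqref{succ}.

For 3), we use the standard online-to-batch argument \cite{Littlestone}. The gain $H_i$ is independent of the $i$th initial condition. Its probability of failing on a new draw therefore equals the probability that trial $i$ fails. Average over $i$ and apply 1).
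\end{proof}

\begin{remark}
The proof does not use how the bias is selected, so it also covers $u=Hx+b$ with a prescribed $b$. The limit $x^*$ may depend on the trial, since \eqref{risk} does not assert global contractivity.
\end{remark}

\subsection{Lower bounds}
A \emph{method} is any adaptive, possibly randomized rule that takes samples, runs trials as described in Section \ref{sec:pre}, and returns a linear gain. It does not know $f$ or $\mu$. In both lower bounds, a sample may reveal $Df(x)$ as well as $f(x)$.

\begin{theorem}\label{th:lower}
Let $m\ge1$, $n=m+1$, $l=1$, $\gamma=1$ and $\kappa=7$. There are $g$, $L$ and $L_2$ such that the following holds for the class of drifts satisfying Assumption \ref{as} with $h^*\le38m$. Consider any method that uses $N\ge m$ trials and, uniformly in $f$ and $\mu$, a bounded expected number of samples. For some $f$ in the class and some $\mu$, its gain fails on a new draw from $\mu$ with probability at least $m/(10N)$.
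\end{theorem}

On this class, \eqref{risk} is at most $608m/N$. The minimax failure probability is therefore of order $m/N$, that is, of order $h^*/(\gamma N)$ at the largest admissible cost.

\begin{proof}
\emph{Step 1: Matrices with a common metric.} Write $x=(y,z)\in\R^m\times\R$ and $g=(0,1)$. Let $A_0x=(-24my,0)$. Given $\sigma\in\{-1,1\}^m$, obtain $A_jx$ from $A_0x$ by replacing its $j$th component with $8\sigma_j\sqrt m\,z$.

Put $K=-\sigma/\sqrt m$ and $e=z-K^\top y$, and define $P_1$ by $x^\top P_1x=\|y\|^2+e^2$. The condition number of $P_1$ is $((1+\sqrt5)/2)^4<7$. Also, $g^\top P_1x=e$ and $g^\top P_1g=1$.

Let $y'$ be $y$ with its $j$th component removed. Then
\[
x^\top P_1A_jx\le8\sigma_j\sqrt m\,y_jz+8ez-12m\|y'\|^2+12me^2.
\]
Substituting $z=e+K^\top y$ and using Young's inequality gives
\begin{align*}
8\sigma_j\sqrt m\,y_jz&\le-4y_j^2+8m\|y'\|^2+8me^2,\\
8ez&\le2\|y\|^2+16e^2.
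\end{align*}
Hence $x^\top P_1A_jx\le-2\|y\|^2+36me^2$. The same bound holds for $A_0$. Thus
\begin{equation}\label{common}
x^\top P_1A_jx+2x^\top P_1x\le38me^2,\quad j=0,\dots,m.
\end{equation}

\emph{Step 2: The drift.} Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[R,\infty)$, and satisfies $|s\chi'(s)|\,\|A_j-A_0\|\le1/3$ for all $s$ and $j$. This is possible for large $R$, because $\int_1^\infty ds/s$ diverges. For $I_1,\dots,I_m\in\{1,\dots,M\}$, put $c_j=3R(mI_j+j)g$ and
\begin{equation}\label{hard}
f(x)=A_0x+\sum_{j=1}^m\chi(\|x-c_j\|)(A_j-A_0)(x-c_j).
\end{equation}
The summands have disjoint supports. The bounds $L$ and $L_2$ therefore depend only on $m$, and each Jacobian is within $1/3$ of a convex combination of $A_0,\dots,A_m$. Since $\sqrt7/3<1$, Fact \ref{fact} and \eqref{common} show that $76mP_1\in\cP_1(\cJ)$. Thus $h^*\le38m$. All of this remains true if a summand is removed.

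\emph{Step 3: Each sign must be learned.} Let initial condition $j$ be $x_0=c_j+g/(300\sqrt m)$, $u_0=0$. On the unit ball around $c_j$, we have $f(x)=A_j(x-c_j)$, so $\|\dot x(0)\|=8/300$. While \eqref{succ} holds, the solution travels a distance of at most $224/300$ and stays in that ball.

In the ball, $\dot y_i=0$ for $i\ne j$. The variables $w=\sigma_j\dot y_j$ and $\zeta=\dot z$ satisfy
\[
\dot w=8\sqrt m\,\zeta,\qquad\dot\zeta=\sigma_jH_{1j}w+H_{1n}\zeta,
\]
with $w(0)>0$ and $\zeta(0)=0$. If $\sigma_jH_{1j}\ge0$, this system preserves the nonnegative quadrant. Then $w$ does not decrease, and the trial fails.

\emph{Step 4: Unseen signs.} As in the classical lower bound of \cite{EHKV}, we spread a small mass over the difficult cases. Let $\mu$ give mass $1/(2N)$ to each of these $m$ initial conditions, and the remaining mass to the equilibrium $(0,0)$. Let $Q\ge1$ bound the expected number of samples, take $M\ge10Q$, and choose all $\sigma_j$ and $I_j$ independently and uniformly.

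Fix $j$. With probability at least $1/2$, initial condition $j$ is not among the $N$ draws. Condition on this event, and run the method on \eqref{hard} with the $j$th summand removed. This run is independent of $(\sigma_j,I_j)$. It returns a gain with $\sigma_jH_{1j}\ge0$ with probability at least $1/2$. It takes a sample within distance $R$ of $c_j$ with probability at most $Q/M\le1/10$. Its trials never enter that region, by Step 3.

If it takes no such sample, the run coincides with the run on $f$. The returned gain therefore fails on initial condition $j$ with probability at least $\frac12\cdot\frac25$. Summing over $j$ with weights $1/(2N)$ gives $m/(10N)$ on average, and hence for some choice of the $\sigma_j$ and $I_j$.
\end{proof}

We next show that a constant metric cannot be replaced by contractivity alone. Under the hypotheses of Proposition \ref{pr:nn}, with fixed constants and $\|g\|=1$, Algorithm \ref{alg} reaches a fixed failure probability with $O(l)$ trials and $O(nl)$ samples.

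\begin{theorem}\label{th:metric}
There are absolute constants $c,\rho,L,L_2,C$ with the following property. For every even $l$, there are a matrix $g$ with $\|g\|=1$, an initial condition $(x_0,u_0)$, and a family of drifts on $\R^{2l+6}$ such that:
\begin{enumerate}
\item Each drift has $\|Df\|\le L$ and an $L_2$-Lipschitz Jacobian. Some gain of norm at most $\rho$ makes it contractive with constants $(c,1/2)$, for every bias.
\item Take $\kappa=c^2$ and $\gamma=1/2$ in \eqref{succ}, and start all trials at $(x_0,u_0)$. For any method that uses at most $Q$ samples and trials in total, there is a drift in the family on which its gain succeeds with probability at most $C(Q+1)e^{-l/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use complex coordinates $q,p\in\mathbb C^{l/2}$ and $\xi=(r,\dot r,\ddot r)\in\mathbb C^3$. For a unit vector $K\in\mathbb C^{l/2}$ and $R\ge2$, consider
\begin{gather*}
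\dot q=p,\qquad\dot p=u,\qquad\big(\tfrac d{dt}+1\big)^3r=F_K(\xi,p),\\
F_K=(1+\mathrm i)^3r\,\phi_1(\xi)\,\phi_2(p/R)\,\phi_3(p-K\dot r).
\end{gather*}
The $\phi_k$ are fixed smooth cutoffs, and $\phi_2,\phi_3$ are radial. The function $\phi_1$ equals $1$ on the circle $\{(r,\mathrm ir,-r):|r|=1\}$ and is supported in $\{\|\xi\|\le2,\ |\dot r|\ge1/2\}$. The function $\phi_2$ equals $1$ up to radius $1$ and vanishes beyond radius $2$. The function $\phi_3$ vanishes up to radius $1/16$ and equals $1$ beyond radius $1/8$. The first two derivatives of $F_K$ are bounded independently of $l$, $K$ and $R$.

\emph{Step 1: Contractivity.} For $a\ge2$, apply
\[
u=-2ap-a^2q+K(\ddot r+2a\dot r+a^2r)+b.
\]
Then $e=q-Kr$ satisfies $\ddot e+2a\dot e+a^2e=b$. Hence $\dot e=(w_0+w_1t)\exp(-at)$ for some vectors $w_0,w_1$.

If $w_1\ne0$, write $\|w_0+w_1t\|^2=\|w_1\|^2((t-\bar t)^2+s^2)$. This shows that $\ln\|\dot e\|$ decreases at rate at least $a/2$ outside $[\bar t,\bar t+2/a]$. If $w_1=0$, no exceptional interval is needed. The total time during which $1/16\le\|\dot e\|\le3R$ is therefore at most
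\[
T_R=\big(2+4\ln(48R)\big)/a.
\]
At all other times, $DF_K=0$ along the solution.

Consider the variational equation. The variation of $(e,\dot e)$ decays as $O_a(\exp(-t))$ times its initial value. In a suitable fixed norm $|\cdot|$, the variation of $\xi$ satisfies
\[
\tfrac d{dt}|\delta\xi|\le\big(-\tfrac12+C_1\mathbf 1(t)\big)|\delta\xi|+C_1\|\delta\dot e\|.
\]
Here $C_1$ is absolute, and $\mathbf 1$ is the indicator of a set of measure at most $T_R$.

Fix $a=\max\{2,16C_1\}$. Gr\"onwall's inequality bounds the derivative of the flow by $C_2R^{1/4}\exp(-t/2)$, with $C_2\ge1$ absolute. Integrating along segments of initial states proves 1), with $c=C_2R^{1/4}$. Now fix $R$ so large that $2\sqrt3c^2\le R$.

\emph{Step 2: The vector $K$ is hard to find.} Start from $q=p=0$, $\xi=(1,\mathrm i,-1)$ and $u_0=0$, so that $\|\dot x(0)\|=\sqrt3$. Define a reference system by replacing $\phi_3$ with $1$.

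In any trial of the reference system, $\|p\|$ and $\|\dot p\|$ are at most $R$ while \eqref{succ} holds. Hence $r(t)=\exp(\mathrm it)$ and $\|\dot x\|\ge\sqrt3$ during this time. The trial therefore fails by time $4\ln(2c^2)$.

Until it is stopped, the curve $p/\dot r$ has length at most $8R\ln(2c^2)$. It is covered by $C\ge1$ balls of radius $1/8$, with $C$ absolute. Unless $K$ is within $1/4$ of one of their centers, the system indexed by $K$ produces the same record and also fails. Likewise, a sample distinguishes the two systems only if $|\dot r|\ge1/2$ and $\|K-p/\dot r\|\le1/4$.

A ball of radius $1/4$ meets the unit sphere of $\R^l$ within a cap $\{K:K^\top w\ge7/8\}$, where $\|w\|=1$. A cap $\{K^\top w\ge s\}$ with $0\le s<1$ has normalized measure at most $\exp(-ls^2/2)$ \cite[Lem.~2.2]{Ball}. Here this is at most $\exp(-l/3)$.

Run the method on the reference system, and count the test of its final gain as one more trial. This run is independent of $K$. For uniform $K$, a union bound shows that the actual run is identical, and so ends in failure, except with probability at most $C(Q+1)\exp(-l/3)$. This proves 2) for some $K$.
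\end{proof}

\section{Examples}\label{sec:ex}
Both examples are analytical. The first interprets the contraction cost, and the second treats the network class of \cite{Yin}.

\begin{example}[Linear systems]
Let $f(x)=Ax+d$, with $(A,g)$ controllable. As $\kappa\to\infty$,
\[
h^*\ \downarrow\ \sum_i\max\{0,\operatorname{Re}\lambda_i(A)+\gamma\}.
\]
For the lower bound, write \eqref{ric} in coordinates in which $P=I$. Then take the trace over the unstable invariant subspace of $A+\gamma I$.

For the upper bound, use the linear quadratic regulator for $(A+\gamma I,g)$, with input weight $I$ and state weight $\epsilon I$. Its Riccati solution satisfies \eqref{ric}. As $\epsilon\to0$, the closed-loop eigenvalues tend to those of $A+\gamma I$, with the unstable ones reflected in the imaginary axis \cite{KS}. Comparing traces gives the limit.

Up to the shift $\gamma$, this is the quantity that limits stabilization over a communication channel \cite{BMF}. Its nonlinear version $h^*$ plays the same role for the number of trials.
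\end{example}

\begin{example}[Hopfield networks]
Let
\[
f(x)=-x+W^2\tanh(W^1x+b^1)+b^2,
\]
where the weights and the width are unknown. Suppose that there exist $W_u$ and an invertible $\Theta$, both unknown, such that $\Theta^\top\Theta\in\cP$ and
\[
\|\Theta(W^2+gW_u)\|\,\|W^1\Theta^{-1}\|\le\tfrac12.
\]
Thus feedback can cancel part of the nonlinearity, and the rest may be unmatched.

Proposition \ref{pr:nn} applies with $k(x)=W_u\tanh(W^1x+b^1)$, $P=\Theta^\top\Theta$, $\gamma=1/4$ and $\rho=\|W_u\|\|W^1\|$. Algorithm \ref{alg} therefore fails in at most $64\kappa\rho^2\|g\|_F^2$ trials. This bound involves neither the number of states nor the number of neurons, and no weight is identified.
\end{example}

\section{Conclusion}\label{sec:con}
For smooth systems that can be made contractive in a constant metric, the worst-case number of trials needed to learn a linear gain is set by the ratio $h^*/\gamma$. Neither a uniformly accurate model nor a valid metric has to be learned, because a least-cost gain loses only as much rate as the data have missed in cost. The method uses samples at chosen points, in a number linear in $n$ for fixed constants. Its global guarantees require either a source of counterexamples or a sufficiently tight upper bound on $h^*$. Whether the factor $n$ in the sample count can be removed remains open.

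\begin{thebibliography}{99}
\bibitem{LS} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol. 34, 1998.
\bibitem{Yin} H. Yin, C. De Persis, B. Jayawardhana, and S. S\'anchez Escalonilla Plaza, ``Neural network based control of unknown nonlinear systems via contraction analysis,'' arXiv:2505.16511, 2025.
\bibitem{HDT} Z. Hu, C. De Persis, and P. Tesi, ``Enforcing contraction via data,'' arXiv preprint, 2024.
\bibitem{Boffi} N. M. Boffi, S. Tu, N. Matni, J.-J. E. Slotine, and V. Sindhwani, ``Learning stability certificates from data,'' in \emph{Conf. Robot Learning}, 2020.
\bibitem{KM} A. Koochakzadeh and J. G. Makin, ``Sharp sample complexity for Lyapunov-based control of unknown systems,'' arXiv:2612.00518, 2026.
\bibitem{PT} B. T. Polyak and R. Tempo, ``Probabilistic robust design with linear quadratic regulators,'' \emph{Syst. Control Lett.}, vol. 43, 2001.
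\bibitem{Kanev} S. Kanev, B. De Schutter, and M. Verhaegen, ``An ellipsoid algorithm for probabilistic robust controller design,'' \emph{Syst. Control Lett.}, vol. 49, 2003.
\bibitem{CC} G. Calafiore and M. C. Campi, ``Uncertain convex programs: Randomized solutions and confidence levels,'' \emph{Math. Program.}, vol. 102, 2005.
\bibitem{RS} H. Ravanbakhsh and S. Sankaranarayanan, ``Learning control Lyapunov functions from counterexamples and demonstrations,'' \emph{Auton. Robots}, vol. 43, 2019.
\bibitem{HWQ} Y. Hu, A. Wierman, and G. Qu, ``On the sample complexity of stabilizing LTI systems on a single trajectory,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2022.
\bibitem{WP} S. W. R. Werner and B. Peherstorfer, ``Context-aware controller inference for stabilizing dynamical systems from scarce data,'' \emph{Proc. R. Soc. A}, vol. 479, 2023.
\bibitem{MS} I. R. Manchester and J.-J. E. Slotine, ``Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
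\bibitem{Bregman} L. M. Bregman, ``The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 7, 1967.
\bibitem{Pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{ABMT} K. Adiprasito, I. B\'ar\'any, N. H. Mustafa, and T. Terpai, ``Theorems of Carath\'eodory, Helly, and Tverberg without dimension,'' \emph{Discrete Comput. Geom.}, vol. 64, 2020.
\bibitem{Littlestone} N. Littlestone, ``From on-line to batch learning,'' in \emph{Workshop on Computational Learning Theory}, 1989.
\bibitem{EHKV} A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, ``A general lower bound on the number of examples needed for learning,'' \emph{Inf. Comput.}, vol. 82, 1989.
\bibitem{Ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997.
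\bibitem{KS} H. Kwakernaak and R. Sivan, \emph{Linear Optimal Control Systems}. Wiley, 1972.
\bibitem{BMF} J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\end{thebibliography}
\end{document}
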